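# Synthetic Functional Data Without a Generation-Error Term: One Generator for Exponentially Many Stable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for training on synthetic curves contain a multiple of the Wasserstein-1 error of the generator. In function space this error can decay logarithmically for every generator, and the multiple grows with the instability of the learner. We show that the term can be removed. Given $T$ downstream tasks and any reference predictor for each, we construct one synthetic distribution from $2n$ real curves. With high probability, every sufficiently stable risk minimizer trained on a large number $m$ of its draws predicts real data as well as its reference, up to an error of order $\log m\sqrt{(\log T)/n}$. For strongly convex losses the error is of order $\log m\,(\log T)/n$. The bounds hold for all tasks at once and for every data law, and they involve neither the size of the sample space nor the complexity of the hypothesis classes. One synthetic data set can therefore make many untuned learners minimax optimal, including the leading constant. A lower bound shows that the rate is optimal up to the factor $\log m$, and that the logarithmic Wasserstein rate returns when the tasks are unrestricted.

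*Keywords:* Algorithmic stability; Defensive forecasting; Functional data analysis; Generational effect; Synthetic data.

## 1 Introduction

Studies of curves often have few subjects and many questions. One sample of gait cycles may be used to classify loads, to predict moments from angles, and to predict one part of a cycle from another. Synthetic data promise a single remedy: fit one generator, draw many curves, and let each analyst run a standard procedure. The draws carry no new information about the population (Dale et al., 2026). The most they can do is bring each procedure up to the level of the best method available for its task. This paper shows that they can do so for all tasks at once.

Existing theory measures a generator by its distance from the truth (Xu et al., 2023; Shen et al., 2024; Tian and Shen, 2026). For functional data, Qi, Dai and Zhu (2026) replace total variation by the Wasserstein-1 distance. For a learner with real-data rate $C m^{-\alpha}$ and per-curve influence $Lm^{-\kappa}$, they prove
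$$R_{\rm syn}(m)\le C m^{-\alpha}+Lm^{1-\kappa}\,W_1(\widetilde F,F),\tag{1}$$
where $F$ is the data law and $\widetilde F$ the synthetic law. They deduce that synthetic curves match real ones when $W_1(\widetilde F,F)$ is polynomially small in the real sample size.

Two features limit (1). First, its gain condition cannot be met without strong structure. Even for laws on a Sobolev ball, the best worst-case $W_1$ error is a power of $1/\log n$ (see Lei, 2020, and Section 3.4). Second, the multiplier of $W_1$ is largest for flexible, lightly penalized learners, which are the ones that need more data.

We ask whether these limits belong to synthetic data or to the bound. For a single supervised task there is an easy way around them: label synthetic inputs with a good predictor. With several tasks this fails, because good predictors for different tasks need not be optimal under any common law. Reconciling them changes what each learner outputs. Each new output must then be checked on real data, and the hypothesis classes may be too rich for uniform convergence.

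The closest tools come from sequential prediction. Defensive forecasting competes with many experts, each under its own loss (Chernov and Vovk, 2009), and has been extended to many objectives and to generative models (Lee et al., 2022; Farina and Perdomo, 2026). It produces a sequence of laws that serves each task on average. No single member need serve them all, and averaging laws does not average their risk minimizers. Multiplicative weights with adaptive reuse of the sample produce a single law, but the sample size grows with the entropy of the sample space (Hardt and Rothblum, 2010; Bassily et al., 2016). Omnipredictors (Gopalan et al., 2022), recently derandomized at the optimal rate (Noarov and Roth, 2026), predict a fixed label from a fixed context, with rates governed by a class of tests. The dimension-free decision calibration of Tang et al. (2025) uses a sample size polynomial in the number of actions. Here an action is an entire predictor, and there are usually infinitely many.

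The paper has four contributions.

(i) *Method.* We combine defensive forecasting with geometrically decreasing weights. The resulting mixture can be written in two ways, and this turns a guarantee on average into a guarantee for one law.

(ii) *Risk theory.* We replace the last term of (1) by $\log m\sqrt{(\log T)/n}$, or by $\log m\,(\log T)/n$ under curvature. The synthetic risk also gives a valid upper bound on the real risk. The $W_1$ error is at most about twice that of any given generator, such as a functional diffusion model.

(iii) *Optimal gain.* One generator makes a whole list of untuned ridge learners asymptotically minimax.

(iv) *Lower bound.* The cost $\sqrt{(\log T)/n}$ of sharing a generator is unavoidable.

Section 2 constructs the generator, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains further remarks and all proofs.

## 2 Methodology

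### 2.1 Tasks and References

**Setting.** Let $(\mathcal Z,d_Z)$ be a separable metric space, for example a label set times $L^2([0,1])$. Let $F$ be any Borel law on $\mathcal Z$. We write $Gf=\int f\,dG$.

A *task* $t\in\{1,\dots,T\}$ consists of a set $\Theta_t$, a loss $\ell_t:\Theta_t\times\mathcal Z\to[0,1]$ and a penalty $\Omega_t:\Theta_t\to[0,\infty)$, which may be zero. Define
$$R_t(\theta):=F\ell_t(\theta,\cdot),\qquad J_t(G,\theta):=G\ell_t(\theta,\cdot)+\Omega_t(\theta),\qquad J_t^*(G):=\inf_{\theta}J_t(G,\theta).$$

Each task has a *reference* $b_t\in\Theta_t$, obtained by any method. A task may be listed several times with different references. If $\mathcal Z$ has finite diameter $M>0$, we also allow a *base generator* $F_0$, which is any law on $\mathcal Z$. The references and $F_0$ are treated as fixed. They may have been fitted on a separate part of the sample.

**Assumption 2.1.** There is a known $\beta\in(0,\infty)$ such that every $\ell_t(\theta,\cdot)$ is $\beta$-Lipschitz.

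The value of $\beta$ enters none of our upper bounds. The next assumption is needed only for fast rates, and only for the tasks concerned.

**Assumption 2.2.** The set $\Theta_t$ and the function $\Omega_t$ are convex. For a known $\gamma_t\in(0,1]$ and all $\theta,\theta',z$ and $a\in[0,1]$,
$$\ell_t\big((1-a)\theta+a\theta',z\big)\le(1-a)\ell_t(\theta,z)+a\ell_t(\theta',z)-\gamma_t\,a(1-a)\big(\ell_t(\theta,z)-\ell_t(\theta',z)\big)^2 .$$

Over a convex class of predictors, this holds for any loss that is Lipschitz and strongly convex in the prediction. For squared error with scalar or functional residuals of norm at most one, $\gamma_t=1/4$.

### 2.2 The Generator

Fix $\zeta\in(0,1/e]$ and $\delta\in(0,1)$, and put
$$h:=\log(1/\zeta),\qquad \rho:=\zeta^{1/n},\qquad \eta:=1-\rho\le h/n,\qquad \Lambda:=\log(12T/\delta).$$
The generator uses $2n$ independent real curves $Z_1',\dots,Z_n',Z_1,\dots,Z_n$, where $n\ge\max(12\Lambda,2h)$.

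**Stage 1 (support).** Let $\beta':=\max(2\beta,1/M)$, omitting $1/M$ if there is no base generator. Fix a dense sequence in $\mathcal Z$. Let $\mathcal N$ be its shortest initial segment that comes within $1/(\beta' n)$ of every $Z_i'$.

**Stage 2 (forecasts).** Start from the zero measure $S_0$. In round $k=1,\dots,n$ the generator selects a law $H_k$ on $\mathcal N$, called the forecast, and sets
$$G_k:=S_{k-1}+\rho^{k-1}H_k,\qquad S_k:=S_{k-1}+\eta\rho^{k-1}H_k.\tag{2}$$
The measure $S_k$ has mass $1-\rho^k$ and is the part of the output fixed so far. The probability measure $G_k$ is the output that would result if $H_k$ received all the remaining mass.

For each task, a fixed rule picks $\theta_{t,k}$ with $J_t(G_k,\theta_{t,k})\le J_t^*(G_k)+\zeta/n$. Write $\ell_{t,k}:=\ell_t(\theta_{t,k},\cdot)$. The forecast is checked against four kinds of test function:
$$\begin{aligned}
f^{(1)}_{t,k}&:=\sum_{i<k}\eta\rho^{k-1-i}\ell_{t,i}-\ell_{t,k}, &\qquad f^{(2)}_{t,k}&:=\rho^{k-1}\ell_t(b_t,\cdot),\\
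f^{(3)}_{t,k}&:=\ell_t(\bar\theta_{t,k-1},\cdot)-\ell_{t,k}, & f^{(4)}_k&:=\rho^{k-1}\varphi_k/M .
\end{aligned}$$
The third kind is used under Assumption 2.2, with $\bar\theta_{t,0}:=b_t$ and $\bar\theta_{t,k}:=\rho\bar\theta_{t,k-1}+\eta\theta_{t,k}$. The fourth is used when there is a base generator. In it, $\varphi_k$ is a 1-Lipschitz function with $|\varphi_k|\le M$ and $(H_k-F_0)\varphi_k=W_1(H_k,F_0)$.

List the tests as $f_{j,k}$, $1\le j\le K$, where $K\le4T$. Each takes values in $[-1,1]$, is $\beta'$-Lipschitz, and is determined by $H_1,\dots,H_k$. Set $\nu_j:=\gamma_t/4$ for the third kind and $\nu_j:=\sqrt{3\Lambda/n}$ otherwise, so that $\nu_j\le1/2$. Define
$$E_{j,k}(z):=e^{\nu_jH_kf_{j,k}}\big(1-\nu_jf_{j,k}(z)\big),\qquad p_{j,k}\propto\prod_{i<k}E_{j,i}(Z_i),\quad\sum_jp_{j,k}=1 .$$
Before seeing $Z_k$, the generator draws $H_k$ from a finitely supported distribution over forecasts such that
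$$\mathbb E_{H_k}\sum_jp_{j,k}E_{j,k}(z)<1+\frac1n\qquad\text{for every }z\in\mathcal N.\tag{3}$$
Lemma A.1 shows that such a distribution exists.

**Stage 3 (output).** The synthetic law is $\widetilde F:=S_n/(1-\zeta)$.

### 2.3 Why Geometric Weights

By (2), $S_k=\rho S_{k-1}+\eta G_k$. Hence
$$S_n=\sum_{k=1}^n\eta\rho^{k-1}H_k=\sum_{k=1}^n\eta\rho^{n-k}G_k .$$
The first sum expresses the output through the forecasts, which are checked against real curves. The second expresses it through the laws $G_k$, whose near-minimizers are known. The second sum therefore bounds from below the synthetic risk of every hypothesis, including those never tested. This takes the place of uniform convergence.

## 3 Theoretical Results

Theorem 3.1 is an inequality for all hypotheses and involves no learner. Theorem 3.2 applies it to stable learners, and Corollary 3.1 gives the minimax consequence. Theorem 3.3 is the lower bound.

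### 3.1 Real Risk and Synthetic Risk

Put
$$\varepsilon_n:=8h\sqrt{\Lambda/n},\qquad Q:=(1-\zeta)\widetilde F+\zeta F,\qquad \mathcal E_t(\theta):=J_t(Q,\theta)-J_t^*(Q).$$
The law $Q$ is used only in the analysis. It lies within $\zeta$ of $\widetilde F$ in total variation, and $\zeta$ enters $\varepsilon_n$ only through its logarithm.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $n\ge\max(12\Lambda,2h)$. For every $F$, with probability at least $1-\delta$, the following hold for all $t$ and all $\theta\in\Theta_t$.*

**Part 1 (no overfitting).**
$$J_t(F,\theta)\le J_t^*(Q)+\varepsilon_n+\mathcal E_t(\theta)/\zeta .$$

**Part 2 (comparison with the reference).**
$$J_t(F,\theta)\le J_t(F,b_t)+2\varepsilon_n+\mathcal E_t(\theta)/\zeta .$$

**Part 3 (fast rate).** *If task $t$ satisfies Assumption 2.2, then*
$$J_t(F,\theta)\le J_t(F,b_t)+\frac{25h\Lambda}{\gamma_tn}+\mathcal E_t(\theta)/\zeta .$$

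**Part 4 (fidelity).** *If a base generator is supplied, then*
$$W_1(\widetilde F,F)\le2W_1(F_0,F)+M(\varepsilon_n+\zeta).$$

For a minimizer under $Q$ we have $\mathcal E_t(\theta)=0$. Its real penalized risk is then at most its synthetic penalized risk plus $\varepsilon_n$, however rich $\Theta_t$ is. Part 4 allows the construction to serve as a correction to an existing generator whose error is unknown. Its factor two parallels that of Bousquet et al. (2019) for density estimation.

### 3.2 Training on Synthetic Data: How Many Curves

A *learner* for task $t$ is a possibly randomized map $\widehat\theta_t:\mathcal Z^m\to\Theta_t$. Following Qi et al. (2026), define
$$g_t(w):=\mathbb E\,R_t\big(\widehat\theta_t(w)\big),\qquad R_{t,\rm syn}(m):=\int g_t\,d\widetilde F^{\otimes m}.$$

**Assumption 3.1.** There are numbers $\Delta_t$ and $s_t$ such that

(a) $\mathbb E\,J_t\big(G,\widehat\theta_t(W)\big)\le J_t^*(G)+\Delta_t$ for every law $G$, where $W\sim G^{\otimes m}$;

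(b) $|g_t(w)-g_t(w')|\le s_t$ whenever $w$ and $w'$ differ in one curve.

**Theorem 3.2.** *On the event of Theorem 3.1, the following hold for every task and every learner satisfying Assumption 3.1. With $r_t:=\Delta_t/\zeta+\zeta m s_t$,*
$$R_{t,\rm syn}(m)\le R_t(b_t)+\Omega_t(b_t)+16\log(1/\zeta)\sqrt{\frac{\log(12T/\delta)}{n}}+r_t.\tag{4}$$
*Under Assumption 2.2, the third term may be replaced by*
$$\frac{25\log(1/\zeta)\log(12T/\delta)}{\gamma_tn}.$$
*In addition,*
$$R_{t,\rm syn}(m)\le J_t^*(\widetilde F)+\varepsilon_n+\zeta+r_t.\tag{5}$$

The generator uses the tasks but not the learners. The complexity and instability of a learner appear only in $r_t$, which depends on the number of synthetic curves and not on the number of real ones.

The remainder $r_t$ is small in the following cases; Remark A.1 verifies the first two.

- *Ridge-penalized convex learning.* Suppose the loss is convex and $B$-Lipschitz in a Hilbert-space parameter, and $\Omega_t=\lambda\|\theta\|^2$. Then $\zeta=m^{-1/2}$ gives $r_t\le4B^2/(\lambda\sqrt m)$.
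- *Gibbs posteriors.* Take any model, convex or not, any prior, and inverse temperature $1/\lambda$ on the average loss. Then $\zeta=m^{-1/2}$ gives $r_t\le2/(\lambda\sqrt m)$.
- *The learners in (1).* Suppose the diameter is $M$ and the excess-risk rate $Cm^{-\alpha}$ holds under every law. Then $s_t=LMm^{-\kappa}$, and $\zeta=m^{-(1+\alpha-\kappa)/2}$ gives $r_t=(C+LM)m^{-(\alpha+\kappa-1)/2}$. This tends to zero when $\alpha+\kappa>1$, in particular for the stable case $\kappa=1$.

In each case, suppose the constants are at most polynomial in $n$. A polynomial volume $m$ then makes $r_t$ negligible, and costs only a factor $\log n$ in (4). The bound remains informative as long as $\log m\sqrt{\log T}=o(\sqrt n)$.

Inequality (5) addresses a difficulty raised by Qi et al. (2026), namely that the error of a trained generator cannot be observed. Given bounds on $\Delta_t$ and $s_t$, its right side does not involve $F$.

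### 3.3 The Size of the Gain

Taking $b_t$ to be the learner's own fit on real curves shows that synthetic training loses at most the error terms of (4). Taking $b_t$ from a better method shows that synthetic training inherits that method's advantage. The next result gives the best possible case.

For a set $\mathcal M$ of laws, let
$$\mathfrak r_t(N):=\inf_{\widehat b}\sup_{F\in\mathcal M}\mathbb E\Big[R_t(\widehat b)-\inf_{\Theta_t}R_t\Big],$$
where $\widehat b$ ranges over randomized $\Theta_t$-valued estimators based on $N$ real curves.

**Corollary 3.1.** *Let each $\Theta_t$ be a closed convex subset of the unit ball of a separable Hilbert space. Let the losses be $B$-Lipschitz in $\theta$ and satisfy Assumptions 2.1 and 2.2 with $\gamma_t=\gamma$. Let every learner minimize its empirical risk plus $m^{-1/4}\|\theta\|^2$.*

*(a) Let $m\ge8$, $\zeta=m^{-1/2}$ and $n\ge\max(12\Lambda,\log m)$. With probability at least $1-\delta$,*
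$$\max_{t\le T}\big\{R_{t,\rm syn}(m)-R_t(b_t)\big\}\le\frac{13\log m\,\log(12T/\delta)}{\gamma n}+(1+4B^2)m^{-1/4}.$$

*(b) Let $T\le N$ and $m=N^4$. There is a generator, trained on $N$ real curves in total, such that*
$$\sup_{F\in\mathcal M}\mathbb E\Big[R_{t,\rm syn}(m)-\inf_{\Theta_t}R_t\Big]=(1+o(1))\,\mathfrak r_t(N)$$
*for every fixed task with $\mathfrak r_t(N)\sim c_tN^{-a_t}$, where $c_t>0$ and $0<a_t<1$.*

The learners in (b) know nothing about $\mathcal M$, and all use the same negligible penalty. The regularization appropriate to each task is carried by the one synthetic law.

**Remark 3.1 (allocation).** Train a learner on data from any existing generator, over a grid of volumes and class allocations, and list each fit as a reference. Then (4) competes with the best point of the grid, at a cost logarithmic in its size. Evaluation with given class weights is covered by weighting the loss.

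### 3.4 The Cost of Sharing a Generator

**Theorem 3.3.** *Suppose $\mathcal Z$ contains $2D$ points at mutual distance at least $r\in(0,1]$. For $N\ge1$ put*
$$\tau:=\frac r{512}\min\big(1,\sqrt{D/N}\big).$$
*There are $T=2^D$ tasks with 1-Lipschitz losses, each with a reference of constant loss $1/2$, for which the following holds. Take any penalties with values in $[0,\tau/4]$, any learners satisfying Assumption 3.1(a) with $\Delta_t\le\tau/4$, and any generator trained on $N$ real curves. Then for some $F$ and some $t$,*
$$\mathbb P\big(R_{t,\rm syn}(m)\ge R_t(b_t)+\tau/2\big)\ge1/5 .$$

For each of these tasks there is a known law under which the reference is the unique risk minimizer. One task alone could thus be served with no real data, and the loss comes entirely from sharing the generator.

For orthonormal curves and $D\le N$, the lower bound has order $\sqrt{(\log T)/N}$. Gibbs learners with $1/\lambda$ and $m$ polynomial in $N$ meet the hypotheses of both Theorem 3.2 and Theorem 3.3. Hence (4) is optimal up to one logarithmic factor.

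The Sobolev ball $\{x:\sum_j j^{2a}x_j^2\le1\}$ contains $2N$ points at mutual distance of order $(\log N)^{-a}$. This follows from the Varshamov–Gilbert bound on the first $C\log N$ coordinates. With $D=N$, Theorem 3.3 shows that a generator required to serve every Lipschitz task must lose a multiple of $(\log N)^{-a}$. The proof gives the same lower bound for $W_1(\widetilde F,F)$. The slow rate in (1) is therefore the price of placing no restriction on the tasks.

## 4 Discussion

A generator need not be close to the data law to be nearly optimal for downstream training. Given a list of tasks, one synthetic law transfers the best available method to every sufficiently stable learner on the list. The cost is logarithmic in the length of the list and in the instability of the learners.

The results have limits. The generator must know the tasks, and it uses curves separate from those that fit the references, although a vanishing fraction suffices in Corollary 3.1. Condition (3) is a feasibility problem over laws on a possibly very large finite set, so we claim no computational efficiency and report no experiments. We also do not know whether stability and the factor $\log(1/\zeta)$ can be removed while keeping the logarithmic dependence on $T$.

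## Appendix A Supplement to the Theoretical Results

Section A.1 checks the examples and adds two remarks. Section A.2 proves three lemmas and then the results of Section 3 in order.

### A.1 Additional Remarks

**Remark A.1 (Assumption 3.1).** Suppose a learner minimizes the penalized empirical risk, and replacing one training curve changes its loss at any point by at most $s$. Then (b) holds with $s_t=s$. Exchanging a training curve with a test curve shows that the expected population and empirical risks differ by at most $s$ (Bousquet and Elisseeff, 2002). The expected empirical minimum is at most $J^*_t(G)$, so (a) holds with $\Delta_t=s$.

For a convex $B$-Lipschitz loss with penalty $\lambda\|\theta\|^2$, one may take $s=2B^2/(\lambda m)$ (Shalev-Shwartz and Ben-David, 2014, Section 13.3).

For a Gibbs posterior, the hypotheses are distributions over the model, the loss is the average loss, and $\Omega_t$ is $\lambda$ times the Kullback–Leibler divergence from the prior. Replacing one curve changes the unnormalized log density by at most $1/(\lambda m)$. Interpolate linearly between the two log densities. The derivative of the mean of a $[0,1]$-valued function is a covariance of size at most $1/(\lambda m)$, so one may take $s=1/(\lambda m)$.

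**Remark A.2 (one data set, and augmentation).** By McDiarmid's inequality, with probability at least $1-\delta$ a single draw $W\sim\widetilde F^{\otimes m}$ satisfies
$$g_t(W)\le R_{t,\rm syn}(m)+s_t\sqrt{m\log(T/\delta)/2}\qquad\text{for all }t.$$
Replacing $N$ of its curves by real ones changes $g_t$ by at most $Ns_t$. Theorem 3.2 thus covers a realized data set, used alone or pooled with the real curves.

**Remark A.3 (resampling does not suffice).** Let $X$ be uniform on $N$ orthonormal curves and let $Y\in\{0,1\}$ be an independent fair label. Use squared error and predictions $(1+\sqrt N\langle\theta,X\rangle)/2$, where $\theta\in[-N^{-1/2},N^{-1/2}]^N$. Train the learner of Corollary 3.1 on $m\to\infty$ bootstrap draws from $N$ real pairs. It reproduces the label of each curve seen exactly once, so its limiting expected excess risk is at least $1/(4e)$. With reference $\theta=0$ and $m=N^8$, Corollary 3.1(a) gives excess risk $O(N^{-1}\log^2N)$.

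### A.2 Proofs

#### A.2.1 Auxiliary Results

Lemmas A.1 and A.2 adapt defensive forecasting (Chernov and Vovk, 2009; Lee et al., 2022). Lemma A.3 is the new step; its telescoping is related to the be-the-leader argument of Kalai and Vempala (2005).

**Lemma A.1.** *In every round there is a finitely supported distribution over forecasts that satisfies (3).*

*Proof.* For a candidate forecast $H$, let $U(H,z):=\sum_jp_{j,k}E_{j,k}(z)$, computed with $H_k=H$. Since $e^x(1-x)\le1$, we have $\int U(H,z)\,dH(z)\le1$.

Suppose the claim fails. Then the convex hull of the vectors $U(H,\cdot)\in\mathbb R^{\mathcal N}$ misses the open convex set $\{u:\max_zu(z)<1+1/n\}$. That set is unbounded below in every coordinate, so a separating functional has nonnegative coefficients. Normalize it to a law $P$ on $\mathcal N$. Then $\int U(H,z)\,dP(z)\ge1+1/n$ for all $H$, which is false for $H=P$.

The strict inequality (3) survives small changes of the weights. By compactness of the simplex, finitely many distributions suffice for each history of forecasts, so the choice can be made measurably. ∎

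**Lemma A.2.** *With probability at least $1-\delta$, for every $j$,*
$$\sum_{k=1}^n(H_k-F)f_{j,k}\le2\nu_j\sum_{k=1}^nFf_{j,k}^2+\frac{6\Lambda}{\nu_j}.\tag{A.1}$$

*Proof.* *Step 1 (coverage).* Let $A_i$ be the set of points within $1/(\beta' n)$ of the first $i$ terms of the dense sequence. These sets increase to $\mathcal Z$. Put $p:=\log(3/\delta)/n$, and let $i_0$ be the first index with $F(A_{i_0}^c)\le p$.

The segment $\mathcal N$ is shorter than $i_0$ only if all $Z_i'$ lie in $A_{i_0-1}$. This has probability at most $(1-p)^n\le\delta/3$. From now on we condition on a segment of length at least $i_0$.

*Step 2 (the forecast products).* Let $V_k:=K^{-1}\sum_j\prod_{i\le k}E_{j,i}(Z_i)$, so that $V_0=1$ and $V_k=V_{k-1}U(H_k,Z_k)$. Since $\nu_j\le1/2$, each $E_{j,k}$ is positive, at most $5/2$, and $\beta'$-Lipschitz.

By (3), $\mathbb E_{H_k}U(H_k,z)\le1+2/n$ for $z\in A_{i_0}$. The curve $Z_k$ is independent of $H_k$ and of the past, so
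$$\mathbb EV_n\le\big(1+2/n+3p/2\big)^n\le e^2(3/\delta)^{3/2}.$$
By Markov's inequality, outside an event of probability $\delta/3$,
$$\sum_k\log E_{j,k}(Z_k)\le\log K+2+\tfrac52\log(3/\delta)\qquad\text{for all }j.\tag{A.2}$$

*Step 3 (passing to $F$).* Given the past and $H_k$, the ratio $E_{j,k}(Z_k)^{-1}/F(E_{j,k}^{-1})$ has mean one. Its product over $k$ therefore has mean one. Outside an event of probability $\delta/3$, this product is at most $3K/\delta$ for every $j$.

For $|x|\le1/2$ we have $(1-x)^{-1}\le1+x+2x^2$. Hence
$$\log F(E_{j,k}^{-1})\le-\nu_j(H_k-F)f_{j,k}+2\nu_j^2Ff_{j,k}^2 .$$
Combining these facts with (A.2) gives
$$\nu_j\sum_k(H_k-F)f_{j,k}-2\nu_j^2\sum_kFf_{j,k}^2\le2\log K+2+\tfrac72\log(3/\delta)\le6\log(3K/\delta)\le6\Lambda.\qquad∎$$

**Lemma A.3.** *Fix a task, drop its index, and write $u_\theta:=\ell(\theta,\cdot)+\Omega(\theta)$. Let $c_0,\dots,c_n$ and $q_1,\dots,q_n$ be bounded measurable functions with $q_k\ge0$ and*
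$$c_k\le\rho c_{k-1}+\eta u_{\theta_k}-\eta q_k.\tag{A.3}$$
*Then, for any forecasts and every $\theta\in\Theta$,*
$$Fu_\theta\le Fc_0+\eta\sum_{k=1}^n\Big[(H_k-F)(c_{k-1}-u_{\theta_k})-Fq_k\Big]+\frac{Qu_\theta-Qc_n}{\zeta}+\frac1n .$$

*Proof.* Let $Q_k:=S_k+\rho^kF$. These are probability measures with $Q_0=F$ and $Q_n=Q$. By (2),
$$Q_k=Q_{k-1}+\eta\rho^{k-1}(H_k-F),\qquad Q_k=G_k-\rho^k(H_k-F).\tag{A.4}$$

Integrate (A.3) against $Q_k$. Apply the first identity of (A.4) to $c_{k-1}$, the second to $u_{\theta_k}$, and $Q_k\ge\rho^kF$ to $q_k$. This gives
$$Q_kc_k\le\rho\,Q_{k-1}c_{k-1}+\eta\,G_ku_{\theta_k}+\eta\rho^k\Big[(H_k-F)(c_{k-1}-u_{\theta_k})-Fq_k\Big].\tag{A.5}$$

Next, $S_k=\rho S_{k-1}+\eta G_k$, and $\theta_k$ minimizes $\theta'\mapsto G_ku_{\theta'}$ up to $\zeta/n$. Hence
$$S_ku_\theta\ge\rho\,S_{k-1}u_\theta+\eta\,G_ku_{\theta_k}-\eta\zeta/n.\tag{A.6}$$

Put $\Gamma_k:=\rho^{-k}(Q_kc_k-S_ku_\theta)$. Subtract (A.6) from (A.5), divide by $\rho^k$, and use $\zeta=\rho^n$. The terms $G_ku_{\theta_k}$ cancel, leaving
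$$\Gamma_k\le\Gamma_{k-1}+\eta\Big[(H_k-F)(c_{k-1}-u_{\theta_k})-Fq_k\Big]+\frac{\eta\rho^{n-k}}n .$$
Finally, $\Gamma_0=Fc_0$, $\Gamma_n=Fu_\theta+(Qc_n-Qu_\theta)/\zeta$ and $\sum_k\eta\rho^{n-k}\le1$. Summing over $k$ proves the claim. ∎

#### A.2.2 Proof of Theorem 3.1

Work on the event of Lemma A.2. For tests of the first, second and fourth kinds, use $Ff_{j,k}^2\le1$ and $\nu_j=\sqrt{3\Lambda/n}$ in (A.1). Since $\eta\le h/n$,
$$\eta\sum_k(H_k-F)f_{j,k}\le4\eta\sqrt{3n\Lambda}\le7h\sqrt{\Lambda/n}\le\varepsilon_n-\frac1n.\tag{A.7}$$
Summing the first identity of (A.4) over $k$ gives
$$Q-F=\eta\sum_k\rho^{k-1}(H_k-F).\tag{A.8}$$
Fix a task and drop its index.

*Step 1 (Part 1).* Let $\theta'\in\Theta$ be arbitrary. Apply Lemma A.3 with $c_0:=u_{\theta'}$, $c_k:=\rho c_{k-1}+\eta u_{\theta_k}$ and $q_k:=0$. Then $c_n$ is a convex combination of penalized losses, so $Qc_n\ge J^*(Q)$.

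The function $c_{k-1}-u_{\theta_k}$ differs by a constant from $\rho^{k-1}u_{\theta'}+f^{(1)}_k$, and $H_k-F$ integrates constants to zero. By (A.8),
$$Fc_0+\eta\sum_k(H_k-F)(c_{k-1}-u_{\theta_k})=Qu_{\theta'}+\eta\sum_k(H_k-F)f_k^{(1)} .$$
Lemma A.3 and (A.7) now give
$$J(F,\theta)\le J(Q,\theta')+\varepsilon_n+\mathcal E(\theta)/\zeta .$$
The tests $f^{(1)}_k$ depend on neither $\theta$ nor $\theta'$. We may therefore take the infimum over $\theta'$.

*Step 2 (Part 2).* By (A.8) and (A.7),
$$J^*(Q)\le J(Q,b)=J(F,b)+\eta\sum_k(H_k-F)f_k^{(2)}\le J(F,b)+\varepsilon_n .$$
Substitute this into Part 1.

*Step 3 (Part 3).* Take $c_k:=u_{\bar\theta_k}$ and $q_k:=\gamma\rho\,(f_k^{(3)})^2$. Assumption 2.2 gives (A.3). Also $Fc_0=J(F,b)$ and $Qc_n\ge J^*(Q)$, and $c_{k-1}-u_{\theta_k}$ differs from $f_k^{(3)}$ by a constant.

Since $n\ge2h$, we have $\rho\ge e^{-1/2}>1/2$, so $2\nu_j=\gamma/2\le\gamma\rho$. By (A.1),
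$$\sum_k\Big[(H_k-F)f_k^{(3)}-Fq_k\Big]\le\frac{24\Lambda}\gamma .$$
Lemma A.3 completes the step, because $24\eta\Lambda/\gamma+1/n\le25h\Lambda/(\gamma n)$.

*Step 4 (Part 4).* By the choice of $\varphi_k$,
$$W_1(H_k,F_0)=(H_k-F)\varphi_k+(F-F_0)\varphi_k\le(H_k-F)\varphi_k+W_1(F,F_0).$$
Convexity of $W_1$ and (A.7) give
$$W_1(Q,F_0)\le\sum_k\eta\rho^{k-1}W_1(H_k,F_0)+\zeta W_1(F,F_0)\le W_1(F,F_0)+M\varepsilon_n .$$
Since $W_1(\widetilde F,Q)\le M\zeta$, the triangle inequality finishes the proof. ∎

#### A.2.3 Proof of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Condition on $\widetilde F$ and draw $W\sim\widetilde F^{\otimes m}$. Replace each coordinate, independently with probability $\zeta$, by a fresh draw from $F$. The result $W'$ has law $Q^{\otimes m}$, and the expected number of replacements is $\zeta m$. By Assumption 3.1(b) and $\Omega_t\ge0$,
$$R_{t,\rm syn}(m)\le\mathbb E\,g_t(W')+\zeta ms_t\le\mathbb E\,J_t\big(F,\widehat\theta_t(W')\big)+\zeta ms_t .$$

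Assumption 3.1(a) with $G=Q$ gives $\mathbb E\,\mathcal E_t(\widehat\theta_t(W'))\le\Delta_t$. Theorem 3.1 holds for all $\theta$, so we may apply it at $\widehat\theta_t(W')$ and take expectations. Parts 2 and 3 give (4) and its fast version. Part 1 and $J_t^*(Q)\le J_t^*(\widetilde F)+\zeta$ give (5). ∎

*Proof of Corollary 3.1.* By Remark A.1 we may take $\Delta_t=s_t=2B^2m^{-3/4}$, so $r_t=4B^2m^{-1/4}$. Also $\Omega_t(b_t)\le m^{-1/4}$ and $h=\frac12\log m$. Part (a) follows from Theorem 3.2.

For (b), let $n:=\lceil N/\log N\rceil$ and $\delta:=1/N$. On the first $N-2n$ curves, fit for each task a reference whose worst-case excess risk is at most $\mathfrak r_t(N-2n)+1/N$. By separability the references may be taken countably valued. Condition on them and run the generator on the other $2n$ curves.

Losses are at most one, so (a) bounds the expected excess risk, uniformly over $\mathcal M$, by
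$$\mathfrak r_t(N-2n)+O(N^{-1}\log^3N)=(1+o(1))\,\mathfrak r_t(N).$$
Conversely, a generator followed by a learner is a randomized estimator based on $N$ real curves. Its worst-case excess risk is therefore at least $\mathfrak r_t(N)$. ∎

#### A.2.4 Proof of Theorem 3.3

*Step 1 (laws and tasks).* Call the points $x_j,x_j'$, $1\le j\le D$. Put $a:=\frac18\min(1,\sqrt{D/N})$, so that $\tau=ra/64$. For $\sigma\in\{-1,1\}^D$, let $F_\sigma$ give mass $(1+a\sigma_j)/(2D)$ to $x_j$ and mass $(1-a\sigma_j)/(2D)$ to $x_j'$. For $\omega\in\{-1,1\}^D$ define
$$\psi_j(z):=\Big(1-\frac{2d_Z(z,x_j)}r\Big)_+-\Big(1-\frac{2d_Z(z,x_j')}r\Big)_+,\qquad \Psi_\omega:=\sum_j\omega_j\psi_j .$$
The open balls of radius $r/2$ around the points are disjoint. Thus $|\Psi_\omega|\le1$, $\Psi_\omega$ is $(2/r)$-Lipschitz, and $F_\sigma\psi_j=a\sigma_j/D$.

The tasks are indexed by $\sigma$. The hypotheses of task $\sigma$ are the mixtures of the constant loss $1/2$, which is the reference, and the $2^D$ losses
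$$\ell_{\sigma,\omega}:=\frac12+\tau-\frac r8\big(\Psi_\omega-F_\sigma\Psi_\omega\big).$$
These are 1-Lipschitz and take values in $[0,1]$. Under $F_\sigma$, a mixture with weight $\pi$ on the reference has risk $1/2+(1-\pi)\tau$.

*Step 2 (testing).* We use Assouad's argument (Tsybakov, 2009). If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(F_\sigma,F_{\sigma'})=\frac aD\log\frac{1+a}{1-a}\le\frac{3a^2}D .$$
By Pinsker's inequality, the laws of the two samples are within $\sqrt{3Na^2/(2D)}<1/5$ in total variation.

Let $\widehat\sigma_j$ be the sign of $\widetilde F\psi_j$, with zero counted as positive. When $\sigma$ is uniform and $F=F_\sigma$, each $\widehat\sigma_j$ is wrong with probability at least $2/5$. Hence at least $D/4$ coordinates are wrong with probability at least $(2/5-1/4)/(3/4)=1/5$. Fix a $\sigma$ for which this event has probability at least $1/5$.

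*Step 3 (risk).* Each wrong coordinate satisfies $|(\widetilde F-F_\sigma)\psi_j|\ge a/D$. On the event of Step 2,
$$\max_\omega(\widetilde F-F_\sigma)\Psi_\omega=\sum_j\big|(\widetilde F-F_\sigma)\psi_j\big|\ge\frac a4 .$$
In particular $W_1(\widetilde F,F_\sigma)\ge ra/8$. Moreover, the smallest unpenalized synthetic risk $v$ of task $\sigma$ satisfies $v\le1/2+\tau-ra/32=1/2-\tau$.

A mixture with weight $\pi$ on the reference therefore has synthetic risk at least $v+\pi\tau$. The penalty and $\Delta_\sigma$ are each at most $\tau/4$, so the learner's expected synthetic risk is at most $v+\tau/2$. Its expected weight on the reference is thus at most $1/2$. By Step 1, $R_{\sigma,\rm syn}(m)\ge1/2+\tau/2$. ∎
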